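# Completing nonlinear factor models from $n\log n$ entries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the completion of an $n\times n$ matrix with entries $f(u_i,v_t)$, each observed with probability $p$. The link $f$ and the $d$-dimensional factors $u_i,v_t$ are unknown. When $f$ is bilinear, order $n\log n$ noiseless entries determine the matrix. When $f$ is only $\beta$-smooth, the matrix can have full rank, and known error bounds at this sample size are no better than a power of $1/\log n$. We give a polynomial-time method for $\beta>1$, assuming that the factors are well spread and that distinct factors produce separated rows and columns. Once $np\ge C\log n$, it estimates every entry with error $O\{(\log n/(n^2p))^{\beta/(2d)}+\sigma\}$, where $\sigma\geq 0$ bounds the noise. This error is optimal up to a constant, even for an oracle that knows all the factors. The sample size is also optimal up to a constant. For an analytic link, $O(n\log n)$ noiseless entries give error $\exp(-cn^{1/(4d)})$. We also find the exponent in the separation condition at which polynomial accuracy becomes impossible for twice-smooth links.

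## 1 Introduction

Matrix completion underlies many methods for recommendation and for counterfactual prediction in panel data. The goal is to estimate $\Theta=(\theta_{i,t})\in\mathbb R^{n\times n}$ when

$$
Y_{i,t}=\theta_{i,t}+\varepsilon_{i,t}\quad\text{is observed if and only if}\quad A_{i,t}=1. \tag{1}
$$

We call the rows *units* and the columns *times*. A latent factor model posits that

$$
\theta_{i,t}=f(u_i,v_t),\qquad u_i,v_t\in[0,1]^d. \tag{2}
$$

The founding results of the subject concern bilinear $f$ and no noise. An incoherent matrix of bounded rank can be recovered exactly from a nearly linear number of entries [2]. Order $n\log n$ entries suffice if it is also well conditioned [3].

For an unknown nonlinear $f$, entry-wise guarantees have mostly come from nearest neighbors (NN) [4, 5]. Dwivedi et al. [1] introduced a doubly robust version, DR-NN, whose bias is of second order in the distances to the neighbors. They derive it in the noiseless model and simulate it at noise level $10^{-3}$. Yet their bound on the absolute error remains at least of order $1/(p\sqrt n)$ when the noise is removed, where $p$ is the probability of observing an entry.

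Two obstacles stand between such bounds and the bilinear theory. First, when $p\ll n^{-1/2}$, most pairs of units have no observed time in common. Second, a low-rank approximation can use rank at most about $np$, and the approximation bound for a $\beta$-smooth link at that rank is $(np)^{-\beta/d}$. To our knowledge, every existing bound for such links is at least a fixed power of $1/(np)$. We ask whether accuracy is really limited by the number of observations per unit, or only by the total number of observations.

**Our contributions.** We work under the separation condition of [1] and show that, without noise, only the total matters once $np\gtrsim\log n$.

1. For a $\beta$-smooth link, a polynomial-time estimate attains the entry-wise error of an oracle that knows every factor (Thm. 3.1). With $Cn\log n$ entries this error is of order $n^{-\beta/(2d)}$. Arbitrary noise of size $\sigma$ adds only $O(\sigma)$.
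2. For an analytic link, the same number of entries gives error $\exp(-cn^{1/(4d)})$ (Thm. 3.2).
3. The error and the sample size in Thm. 3.1 are both optimal up to constants (Thm. 3.3). The separation condition in [1] has an exponent $\alpha$. For twice-smooth links, polynomial accuracy from $O(n\log n)$ entries is possible for $\alpha<4$ and impossible for $\alpha\ge4$.

**Organization.** Sec. 2 describes the model and the algorithm, and Sec. 3 states the results. Sec. 4 discusses related work, and Sec. 5 concludes. All proofs are in the appendix.

## 2 Problem set-up and algorithm

### 2.1 Data generating mechanism

We condition throughout on the factors and on the noise. A *cell* is a pair $z=(i,t)$, and its latent position is $w_z=(u_i,v_t)$. We write $|\cdot|$ for the Euclidean norm, $\circ$ for the entry-wise product, and $\operatorname{avg}$ for an average over a finite set.

**Assumption 1 (Missingness and noise).** Given the factors and the noise, the variables $A_{i,t}$ are i.i.d. Bernoulli$(p)$. Moreover, $\max_{i,t}|\varepsilon_{i,t}|\le\sigma\le1$.

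The noise need not be centered or independent across cells, so it can represent misspecification of (2). Our results are stated in terms of

$$
h=\Big(\frac{\log n}{n^2p}\Big)^{1/(2d)}. \tag{3}
$$

This is the order of the largest gap among the observed latent positions. We take $p\le1/\log n$. A denser sample can be thinned to this rate, at which $h$ is already of the order of the largest gap among $n$ uniformly drawn factors.

### 2.2 Algorithm

#### 2.2.1 An intuitive construction

Suppose that $\sigma=0$. Fix bounded weights $b_t\in\mathbb R^r$ and consider the *coordinates*

$$
x_i=\frac1n\sum_t\theta_{i,t}b_t=\Phi(u_i),\qquad \Phi(u)=\frac1n\sum_tf(u,v_t)b_t .
$$

The map $\Phi$ is as smooth as $f$, however irregular the weights are. Rough estimates of the leading singular vectors make it injective. Define time coordinates $y_t=\Psi(v_t)$ in the same way. Then $\theta_{i,t}$ is a smooth function of $(x_i,y_t)$, and this function can be fitted from all $n^2p$ observations.

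The difficulty is that a sample average estimates $x_i$ only to accuracy $(np)^{-1/2}$. Following the principle behind DR-NN, we look for an estimate whose error is a product. Given a current guess $G$ and a Bernoulli$(q)$ mask $B$, put $Z=G+B\circ(Y-G)/q$. Then

$$
Z-\Theta=(1-B/q)\circ(G-\Theta). \tag{4}
$$

Coordinates computed from $Z$ therefore have error about $(nq)^{-1/2}$ times the error of $G$. Refitting the link multiplies the coordinate error by a constant. So a large constant value of $nq$ gives a contraction, and $O(\log n)$ rounds reach the oracle error.

With constant $nq$, however, a positive fraction of the units is poorly estimated in every round. We show that each unit is nevertheless well estimated in most rounds. A median over rounds is then accurate for all units at once.

#### 2.2.2 Iterated DR-NN

**Masks.** If $\sum_kq_k\le p$, we can generate independent Bernoulli$(q_k)$ masks $B^k\le A$. Let $q_*=1-\prod_k(1-q_k)$. At each observed cell, with probability $q_*/p$, draw $(B^k_z)_k$ from the product law conditioned on being nonzero. Set all other values to zero.

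**Weights.** Given a mask $B$ of rate $q$, take the singular vectors $\hat a^l,\hat b^l$, $l\le r$, of $B\circ Y/q$ whose singular values are at least $2\tau n$. Keep at most $\tau^{-2}$ pairs, and scale each vector to length $\sqrt n$. Clipping their entries to $[-1/\tau,1/\tau]$ gives unit weights $a_i\in\mathbb R^r$ and time weights $b_t\in\mathbb R^r$. These are never updated.

**Correction.** Given $G$ and a mask, form $Z$ as above, using the rate of that mask. Set

$$
\hat x_i=\frac1n\sum_tZ_{i,t}b_t,\qquad \hat y_t=\frac1n\sum_iZ_{i,t}a_i, \tag{5}
$$

and clip each component to $[-1,1]$. Write $\hat\chi_z=(\hat x_i,\hat y_t)$.

**Fitting.** Given coordinates $\hat\chi$ and a set $\Omega$ of observed cells, we use one of two convex quadratic programs.

- The *Lipschitz fit* minimizes $\sum_{z\in\Omega}(G_z-Y_z)^2$ subject to $|G_z-G_{z'}|\le K|\hat\chi_z-\hat\chi_{z'}|$ for all cells $z,z'$.
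- The *polynomial fit* uses neighbor sets $\mathcal N_z\subset\Omega$. It sets $G_z=Q_z(\hat\chi_z)$, where $Q_z$ minimizes $\sum_{z'\in\mathcal N_z}(Q(\hat\chi_{z'})-Y_{z'})^2$ over polynomials of degree less than $\beta$ with coefficients in $[-K,K]$.

**The estimate.** The hyperparameters are constants $\tau,K,C_2$ and an odd integer $R\asymp\log n$. Put $\epsilon=h+\sigma$, and output zero if $\epsilon$ exceeds a small constant. Otherwise define

$$
\gamma_m=\frac1{2d+2}\Big(\frac{1+\beta}2\Big)^{m-1},\qquad s_m=\max\{\epsilon^{\gamma_m},C_2\epsilon\}. \tag{6}
$$

Let $M$ be the first index with $\gamma_M\ge1$, and let $q=p/(2M+3)$. Compute the weights from one mask of rate $q$. Then run stages $m=0,\dots,M$:

1. Draw a fresh set $\Omega$ of rate $q$. If $m\ge1$, let $\tilde\chi$ be the output of the previous stage, and fix
$$\mathcal N_z=\{z'\in\Omega:|\tilde\chi_{z'}-\tilde\chi_z|\le s_m\}.$$
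2. Starting from $\hat\chi=0$, perform $R$ rounds. Each round is a fit followed by a correction with a fresh mask of rate $q/R$. Use the Lipschitz fit if $m=0$ and the polynomial fit otherwise.
3. For each unit and each time, output the component-wise median of its $R$ coordinate estimates.

The estimate $\widehat\Theta$ is the polynomial fit of stage $M$, recomputed at the output of that stage.

#### 2.2.3 A variant for analytic links

Super-polynomial accuracy needs too many rounds to give each a fresh mask, so this variant reuses one. Its hyperparameters are constants $\tau,K,s$ and an integer $L\asymp h^{-1/2}$.

Draw three masks of rate $q=p/3$. The first gives the weights. The second gives initial coordinates $\tilde\chi$, by a correction with $G=0$. Call the third $B$, with support $\Omega$.

Partition the cells into groups by rounding $\tilde\chi_z$ to the lattice $s\mathbb Z^{2r}$. For a group $\Gamma$ with lattice point $o_\Gamma$, define

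$$
\mathcal N_\Gamma=\{z\in\Omega:|\tilde\chi_z-o_\Gamma|\le\sqrt s\},\qquad
\mathcal Q_\Gamma=\Big\{\sum_{|\nu|\le L}c_\nu(\cdot-o_\Gamma)^\nu:\ |c_\nu|\le K^{|\nu|}\Big\}.
$$

Here $|\nu|$ is the order of the multi-index $\nu$. Starting from $\hat\chi=\tilde\chi$, repeat two steps $L$ times:

1. Fit $Q_\Gamma\in\mathcal Q_\Gamma$ by least squares on $\mathcal N_\Gamma$, and set $G_z=Q_\Gamma(\hat\chi_z)$ for $z\in\Gamma$.
2. Correct with $B$. Project each $\hat x_i$ and $\hat y_t$ onto the ball of radius $s$ around its initial value.

One more fit gives $\widehat\Theta^{\rm an}$.

## 3 Main results

### 3.1 Set-up for analysis

Let $\ell=\lceil\beta\rceil-1$. The norm $\|g\|_\beta$ is the largest of the sup norms of the derivatives of $g$ of order $0,\dots,\ell$ and the $(\beta-\ell)$-Hölder constants of those of order $\ell$. All cubes are axis-parallel and may contain any part of their boundary.

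**Assumption 2 (Smooth link).** For some $\beta>1$, we have $\|f\|_\beta\le1$ on $[0,1]^{2d}$.

**Assumption 3 (Separation).** For some $\kappa>0$, with $\alpha=2$, and for all $u,u',v,v'\in[0,1]^d$,

$$
\frac1n\sum_t(f(u,v_t)-f(u',v_t))^2\ge\kappa^2|u-u'|^\alpha,\qquad
\frac1n\sum_i(f(u_i,v)-f(u_i,v'))^2\ge\kappa^2|v-v'|^\alpha.
$$

**Assumption 4 (Spread of the factors).** For some $\lambda\in(0,1]$, every cube $I\subset[0,1]^d$ with $n\operatorname{vol}(I)\ge\lambda^{-1}\log n$ contains between $\lambda n\operatorname{vol}(I)$ and $\lambda^{-1}n\operatorname{vol}(I)$ unit factors. The same holds for the time factors.

Assumption 3, with a general exponent $\alpha$, is the condition in [1, Assum. 4]. If $\beta\ge2$, any exponent $\alpha<4$ implies the condition with $\alpha=2$ and a smaller $\kappa$ (App. D).

*Example (Continuous factors).* Draw the factors independently from densities bounded above and away from zero. A Chernoff bound over dyadic cubes gives Assumption 4 for small $\lambda$, with probability tending to one. The links $\operatorname{expit}\langle u,v\rangle$ and $\sinh\langle u,v\rangle$ simulated in [1] are analytic. After rescaling, they satisfy Assumption 3 because the bilinear link does (App. C) and both outer functions have positive derivatives.

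### 3.2 Non-asymptotic guarantee

**Theorem 3.1 (Oracle accuracy for smooth links).** *Let Assumptions 1–4 hold. There are constants $C_0,C$, and choices of the constants in Sec. 2.2.2, depending only on $(d,\beta,\kappa,\lambda)$, with the following property. If $C_0\log n/n\le p\le1/\log n$, then with probability at least $1-1/n$,*

$$
\|\widehat\Theta-\Theta\|_{\max}\le C\bigg[\Big(\frac{\log n}{n^2p}\Big)^{\beta/(2d)}+\sigma\bigg].
$$

The proof is in App. A. The estimate requires one singular value decomposition and polynomially many convex quadratic programs of polynomial size.

For comparison, take $\beta=2$ as in [1], and $\sigma=0$. The DR-NN guarantee needs more than $n^{3/2}$ entries for consistency. Thm. 3.1 gives error $O(n^{-1/d})$ from $O(n\log n)$ entries.

### 3.3 Guarantee for analytic links

**Theorem 3.2 (Nearly exact completion for analytic links).** *Let Assumptions 1–4 hold with $\sigma=0$ and $\beta=2$. Suppose that $f$ extends holomorphically, with $|f|\le1$, to the complex $\varrho$-neighborhood of $[0,1]^{2d}$. There are constants $C_0,c>0$, and choices of the constants in Sec. 2.2.3, depending only on $(d,\varrho,\kappa,\lambda)$, with the following property. If $C_0\log n/n\le p\le1/\log n$, then with probability at least $1-1/n$,*

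$$
\|\widehat\Theta^{\rm an}-\Theta\|_{\max}\le\exp\bigg\{-c\Big(\frac{n^2p}{\log n}\Big)^{1/(4d)}\bigg\}\le\exp\{-cn^{1/(4d)}\}.
$$

The proof is in App. B. The running time is again polynomial, with a degree that depends on the model constants. Thus logarithmically many observations per unit yield polynomially many correct digits of every entry. Polynomial approximation at rank $np$ gives only the bound $\exp\{-c(np)^{1/d}\}$.

### 3.4 Lower bounds

**Theorem 3.3 (Optimality).** *Fix $d,\beta,\lambda$. Let $\kappa$ be a small enough constant and let $n$ be large. Suppose that some factors satisfy Assumption 4 with $2\lambda$ in place of $\lambda$. There is $c>0$ such that, for every estimator and each case below, some model satisfying Assumptions 1–4 makes the entry-wise maximum error at least the stated amount with probability at least $1/3$.*

*(a) If $\log n/n\le p\le c/\log n$, the amount is $c(h^\beta+\sigma)$. This holds even if the estimator is given all the factors.*

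*(b) If $p\le\log n/(2n)$, the amount is $c$, even when $\sigma=0$.*

*(c) Let $\beta=2$ and $\sigma=0$, and weaken Assumption 3 to $\alpha=4$. If $\log n/n\le p\le c/\log n$, the amount is $c(np)^{-4/d-1/2}$.*

The proof is in App. C. Together with Thm. 3.1, parts (a) and (b) describe an abrupt transition. As $np/\log n$ grows from $1/2$ to a large constant, the noiseless minimax error falls from order one to order $n^{-\beta/(2d)}$. By part (c), this transition disappears at $\alpha=4$, and hence for all larger $\alpha$.

## 4 Discussion

### 4.1 Other approaches to nonlinear factor models

Two-sided NN [5] attains an oracle rate for $\beta\le1$ in certain noisy regimes, but its bounds contain the term $1/(p\sqrt n)$. Iterative collaborative filtering [6] reaches sparser samples under a finite-rank condition. Spectral thresholding [7, 8] and least squares for graphons [9] control average error. Local principal components [10] and kernel smoothing with estimated distances [11] attain cross-sectional nonparametric rates in densely observed panels.

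All these works are designed for noise of constant size. They do not give polynomial accuracy from logarithmically many entries per unit. Completion of high-rank matrices has also been studied under monotone single-index structure [12] and algebraic structure [13]. We assume neither.

### 4.2 Origins of the construction

Bonhomme, Lamadon and Manresa [14] use injective moments as proxies for latent factors. Rubin-Delanchy [15] explains why spectral coordinates lie near a low-dimensional set. Freeman and Kristensen [16] estimate both the factors and a nonparametric link in panels by a two-step method.

The matrix $Z$ in (4) is the augmented inverse-probability-weighted outcome of Robins, Rotnitzky and Zhao [17]. Iterating it with fresh masks is familiar from golfing [18] and singular value projection [19] for low-rank matrices. The oracle rate is that of noiseless regression at random points [20]. We also use Lipschitz regression [21], norming sets [22], and an occupation-time argument in the spirit of Hajek [23].

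Our contribution is to make the iteration contract for an unknown link. The factors are identifiable only up to smooth changes of variables, and fixed linear coordinates remove this freedom without losing any smoothness. The median over rounds avoids the additional logarithm that fresh masks usually cost.

## 5 Conclusion

Under separation, not knowing the factors costs only a constant in noiseless entry-wise accuracy. This holds from the order of sample size at which every unit is first observed.

The results have three limitations. Thm. 3.1 is optimal for arbitrary bounded noise, but it does not average independent noise, so it does not supersede [1] when $\sigma$ is constant. We have not shown that the exponent $1/(4d)$ in Thm. 3.2 is optimal. A dimension count suggests $1/(2d)$, and our loss comes from the instability of polynomial fitting near a boundary, as in [24]. Finally, the algorithms use bounds on the model constants, and we have not optimized the dependence on them.

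## Appendix A: Proof of Thm. 3.1

Constants $c,C$ may change from line to line. They do not depend on $C_2$ or $C_0$, and $C_0$ is chosen last. Increasing $C_0$ forces $n$ to be large and $h\le n^{-1/(2d)}$ to be small. We may also assume that $\epsilon$ is below any prescribed constant, since otherwise the zero estimate satisfies the theorem.

### A.1 Preliminaries

We use the matrix Bernstein inequality [25, Thm. 1.6]. Let $X_k$ be independent centered $m_1\times m_2$ matrices with $\|X_k\|_{\rm op}\le\Lambda$. If $\sum_k\mathbb EX_kX_k^\top$ and $\sum_k\mathbb EX_k^\top X_k$ have norm at most $v$, then

$$
\mathbb P\Big(\big\|\textstyle\sum_kX_k\big\|_{\rm op}\ge x\Big)\le(m_1+m_2)\exp\Big(-\dfrac{x^2}{2v+2\Lambda x/3}\Big). \tag{7}
$$

Partition $[0,1]^{2d}$ into cubes, called *bins*, of common side $\bar h\in[C_1h,2C_1h]$. Since $nh^d\ge\log n$, Assumption 4 applies for large $C_1$. Each bin then contains between $\lambda^2n^2\bar h^{2d}$ and $\lambda^{-2}n^2\bar h^{2d}$ cells.

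Call a set $\Omega$ of rate $q$ *regular* if:

- each row and each column contains at most $2nq$ of its cells;
- each bin contains between half and twice the expected number of its cells.

For large $C_1$ and $C_0$, Chernoff bounds give regularity with probability at least $1-n^{-2}$. For a regular $\Omega$ and any closed cube $I\subset[0,1]^{2d}$ of side $s\ge2\bar h$,

$$
cqn^2s^{2d}\le\#\{z\in\Omega:w_z\in I\}\le Cqn^2s^{2d}. \tag{8}
$$

### A.2 The coordinates

Let $\Psi(v)=n^{-1}\sum_if(u_i,v)a_i$ and $\chi(u,v)=(\Phi(u),\Psi(v))$. Write $\chi_z=\chi(w_z)=(x_i,y_t)$. Each component of the weights has mean square at most one, so each component of $\chi$ has $\|\cdot\|_\beta$ norm at most one.

**Lemma 1 (Embedding).** *For a small enough constant $\tau$, with probability at least $1-n^{-2}$,*

$$
\tfrac\kappa4|w-w'|\le|\chi(w)-\chi(w')|\le C|w-w'|\quad\text{for all }w,w'\in[0,1]^{2d}. \tag{9}
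$$

*Proof.* The upper bound follows from $r\le\tau^{-2}$. We prove the lower bound for $\Phi$; the proof for $\Psi$ is symmetric. Let $\langle\cdot,\cdot\rangle_n$ be the Euclidean inner product divided by $n$, with norm $\|\cdot\|_n$.

Put $Z=B\circ Y/q$. By (7), with the stated probability,

$$
\|Z-\Theta\|_{\rm op}\le C\sqrt{n\log n/q}+C\log n/q+n\sigma\le\tau^3n.
$$

Each singular value $\varsigma_l\ge2\tau n$ of $Z$ corresponds to one of $\Theta$ that is at least $\tau n$. As $\|\Theta\|_F\le n$, the cap on $r$ discards none of them.

The vector $\hat b^l=Z^\top\hat a^l/\varsigma_l$ is within $\tau^2$ in $\|\cdot\|_n$ of $\Theta^\top\hat a^l/\varsigma_l$, whose entries are bounded by $1/\tau$. Hence clipping moves $\hat b^l$ by at most $\tau^2$.

Now let $b'$ be orthogonal to all the $\hat b^l$, with $\|b'\|_n=1$. Put $g(u)=n^{-1}\sum_tf(u,v_t)b'_t$. Then $\|g\|_\beta\le1$ and $\operatorname{avg}_ig(u_i)^2\le9\tau^2$. For fixed $s,s'\le1/2$, Assumption 4 and a one-sided difference quotient give

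$$
\|g\|_\infty\le ds+3\tau(\lambda s^d)^{-1/2},\qquad
\|\partial_kg\|_\infty\le2\|g\|_\infty/s'+(s')^{\min(\beta,2)-1}.
$$

Choosing $s'$, then $s$, then $\tau$ small makes $|\nabla g|\le\kappa/2$ everywhere.

Finally, let $\xi=(f(u,v_t)-f(u',v_t))_t$, so that $\kappa|u-u'|\le\|\xi\|_n\le\sqrt d\,|u-u'|$. By the gradient bound, the component of $\xi$ orthogonal to the $\hat b^l$ has norm at most $\kappa|u-u'|/2$. The vector $(\langle\xi,\hat b^l\rangle_n)_l$ therefore has length at least $\kappa|u-u'|/2$. Clipping changes this vector by at most $\sqrt r\,\tau^2\|\xi\|_n\le\tau\sqrt d\,|u-u'|$. Taking $\tau\le\kappa/(4\sqrt d)$ finishes the proof. ∎

From now on, fix weights satisfying (9).

**Lemma 2 (Local polynomials).**

*(a) For large $K$ and each $w_0$, there is a polynomial $P$ of degree at most $\ell$, with coefficients in $[-K,K]$, such that $|f(w)-P(\chi(w))|\le C|w-w_0|^\beta$ for all $w$.*

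*(b) There is a constant $m_0$ with the following property. Divide a cube $I$ of side $s$ into $m_0^{2d}$ equal subcubes, and choose a point $w_k$ in each. Then every $g$ satisfies $\sup_I|g|\le2\max_k|g(w_k)|+Cs^\beta\|g\|_\beta$.*

*Proof.* (a) By (9) and continuity, the Jacobian of $\chi$ at $w_0$ has a left inverse $D$ of norm at most $4/\kappa$. Put

$$
\zeta(w)=D(\chi(w)-\chi(w_0))=w-w_0+o(|w-w_0|). \tag{10}
$$

Start with the residual $f$. For $k=0,\dots,\ell$, subtract from the residual its homogeneous Taylor term of degree $k$ at $w_0$, evaluated at $\zeta(w)$. By (10), this cancels the term of degree $k$ and introduces none of lower degree. All coefficients and $\|\cdot\|_\beta$ norms remain bounded. Taylor's theorem for the last residual proves the claim.

(b) On $I$, the function $g$ is within $Cs^\beta\|g\|_\beta$ of a Taylor polynomial $T$ of degree $\ell$. Scaling and equivalence of norms give $\sup_I|\nabla T|\le Cs^{-1}\sup_I|T|$. For large $m_0$, the polynomial $T$ thus varies by at most $\frac12\sup_I|T|$ on each subcube. Hence $\sup_I|T|\le2\max_k|T(w_k)|$. ∎

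### A.3 The correction and the median

Let $j$ range over the $2n$ rows and columns. Let $e_j$ be the squared error of the current coordinate estimate for $j$, and let $\bar e=\operatorname{avg}_je_j$. Put $\delta_z=|\hat\chi_z-\chi_z|$, so that $\delta_{(i,t)}^2=e_i+e_t$. Put $E=G-\Theta$. A prime denotes the value after the next correction, and $\mathbb E_*$ denotes expectation over the fresh mask of that correction.

Before clipping, the estimate (5) of $x_i$ has bias at most $C\sigma$. Its variance is at most $CR(nq)^{-1}\operatorname{avg}_t(Y_{i,t}-G_{i,t})^2$. Clipping cannot increase its error. The same holds for columns, so

$$
\mathbb E_*e_j'\le\eta\operatorname{avg}_{z\in j}E_z^2+C\sigma^2,\qquad\eta=\frac{CR}{nq}. \tag{11}
$$

Increasing $C_0$ makes $\eta$ as small as we wish.

**Lemma 3 (Most rounds are accurate).** *Let $V_0,\dots,V_R\ge0$ be adapted to a filtration $(\mathcal F_k)$, with $V_0$ deterministic. Suppose that $\mathbb E[V_{k+1}\mid\mathcal F_k]\le(V_k+\mu)/128$ for some $\mu>0$. Then*

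$$
\mathbb P\big(\#\{k\in[R]:V_k>\mu\}\ge R/2\big)\le4^{-R}\max(1,V_0/\mu).
$$

*Proof.* Fix $S\subset[R]$. Let $\mathcal E_k$ be the event that $\{k'\in[k]:V_{k'}>\mu\}=S\cap[k]$. Put $W_k=\max(1,V_k/\mu)\mathbf 1_{\mathcal E_k}$.

If $k+1\notin S$, then $W_{k+1}\le W_k$. If $k+1\in S$, then $W_{k+1}\le\mathbf 1_{\mathcal E_k}V_{k+1}/\mu$, and so $\mathbb E[W_{k+1}\mid\mathcal F_k]\le W_k/64$. Hence $\mathbb P(\mathcal E_R)\le\mathbb EW_R\le64^{-|S|}W_0$. Sum over the at most $2^R$ sets with $|S|\ge R/2$. ∎

In each stage we will construct, for every $j$, a potential $V$ such that

$$
V\ge e_j/2,\qquad\mathbb E_*V'\le C\eta V+C\omega^2,\qquad V_0/\omega^2\le n^C. \tag{12}
$$

Given (12), apply Lemma 3 with $\mu$ a constant multiple of $\omega^2$ and $R$ a large multiple of $\log n$. With probability at least $1-n^{-2}$, every $j$ has $e_j\le C\omega^2$ in more than half of the rounds. The medians then satisfy

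$$
\max_z|\tilde\chi_z-\chi_z|\le C\omega. \tag{13}
$$

### A.4 The first stage

Fix a regular $\Omega$. By (9), $f\circ\chi^{-1}$ is $K$-Lipschitz for large $K$. The function $F(x)=\inf_w\{f(w)+K|x-\chi(w)|\}$ is a $K$-Lipschitz extension of it.

The array $F(\hat\chi_z)$ is feasible for the Lipschitz fit, and its residuals are at most $K\delta_z+\sigma$. Regularity gives $\operatorname{avg}_\Omega\delta_z^2\le8\bar e$. Therefore

$$
\operatorname{avg}_{z\in\Omega}(E_z^2+\delta_z^2)\le C(\bar e+\sigma^2). \tag{14}
$$

The constraints also imply, for all cells $z,z'$, that

$$
E_z^2\le C\big(E_{z'}^2+\delta_{z'}^2+\delta_z^2+|w_z-w_{z'}|^2\big). \tag{15}
$$

Average (15) over the cells $z'\in\Omega$ in the bin of $z$, and then over $z$. Regularity and (14) give

$$
\operatorname{avg}_zE_z^2\le C(\bar e+\epsilon^2). \tag{16}
$$

Next put $s=\epsilon^{1/(d+1)}\ge2\bar h$. Average (15) over the cells of $\Omega$ in a cube of side $s$ containing $w_z$. By (8) and (14),

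$$
E_z^2\le C\big\{\delta_z^2+s^2+s^{-2d}(\bar e+\sigma^2)\big\}. \tag{17}
$$

Take $V=e_j+s^{-2d}\bar e$. In (11), use (17) to bound $\mathbb E_*e_j'$ and (16) to bound $\mathbb E_*\bar e'$. Since $s^{-2d}\epsilon^2=s^2$ and $h\ge n^{-1/d}$, we obtain (12) with $\omega=\epsilon^{1/(d+1)}$.

### A.5 The later stages

Fix a regular $\Omega$ and a radius $s\in[Ch,1]$. Suppose that the output of the previous stage has error at most $s/4$.

By (9), $\mathcal N_z$ contains all cells of $\Omega$ in some cube $I\ni w_z$ of side $cs$. Also, every cell of $\mathcal N_z$ has latent position within $Cs$ of $w_z$. By regularity and (8), each of the $m_0^{2d}$ subcubes of $I$ holds a constant fraction of $\mathcal N_z$.

Put $S_z^2=\operatorname{avg}_{z'\in\mathcal N_z}\delta_{z'}^2+s^{2\beta}+\sigma^2$. Every admissible polynomial is $C$-Lipschitz on $[-1,1]^{2r}$. Comparison with the polynomial of Lemma 2(a) shows that $Q_z$ has mean squared residual at most $CS_z^2$. Thus $g=Q_z\circ\chi-f$ satisfies

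$$
\|g\|_\beta\le C,\qquad\operatorname{avg}_{z'\in\mathcal N_z}g(w_{z'})^2\le CS_z^2.
$$

Each subcube therefore contains a point at which $|g|\le CS_z$. Lemma 2(b) gives $|g(w_z)|\le CS_z$, whence

$$
E_z^2\le C\big(\delta_z^2+\operatorname{avg}_{z'\in\mathcal N_z}\delta_{z'}^2+s^{2\beta}+\sigma^2\big). \tag{18}
$$

This bound is deterministic, and it holds however large the current coordinate errors are.

The neighbor sets are fixed during the stage. So there is a fixed stochastic $2n\times2n$ matrix $\Pi$ with

$$
\operatorname{avg}_{z\in j}\big(\delta_z^2+\operatorname{avg}_{z'\in\mathcal N_z}\delta_{z'}^2\big)=4(\Pi e)_j.
$$

By (11) and (18), $\mathbb E_*e_j'\le C\eta(\Pi e)_j+C(s^\beta+\sigma)^2$ for every $j$.

Let $\pi$ be row $j$ of $\sum_{k\ge0}2^{-k-1}\Pi^k$. It is a probability vector with $\pi_j\ge1/2$, and $\pi\Pi\le2\pi$ component-wise. Hence $V=\pi e$ satisfies (12) with $\omega=s^\beta+\sigma$.

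### A.6 Completing the proof

By (13), stage $0$ has error at most $C\epsilon^{1/(d+1)}\le s_1/4$. If stage $m-1$ has error at most $s_m/4$, then stage $m$ has error at most $C(s_m^\beta+\sigma)$. For large $C_2$ and small $\epsilon$, (6) gives

$$
Cs_m^\beta\le\tfrac18s_m^{(1+\beta)/2}\le\tfrac18s_{m+1},\qquad C\sigma\le\tfrac18s_{m+1}.
$$

The induction therefore reaches $s_M=C_2\epsilon$. Applying (18) to the last medians bounds the error by a constant times $\epsilon^\beta+\sigma$, and hence by a constant times $h^\beta+\sigma$. The total failure probability is at most $(2M+3)n^{-2}\le1/n$. ∎

## Appendix B: Proof of Thm. 3.2

We keep the notation $e_j,\bar e,\delta_z,E$. In this appendix, $\eta\in(0,1)$ is a free constant. The constants are chosen in the order $\tau$, $K$, $s$, $\eta$, $C_1$, the constant in $L$, and $C_0$. Constants $c,C$ do not depend on $s$, $\eta$ or $C_1$. Constants $C_s$ may depend on $s$.

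### B.1 The random events

Fix weights satisfying (9). By (7), every initial $\tilde x_i$ and $\tilde y_t$ is within $s$ of its target, with probability at least $1-n^{-2}$. On this event the projections cannot increase any error. Condition on the first two masks. There are at most $C_s$ groups, and they are now fixed.

Let $P_{\rm row},P_{\rm col},P_{\rm bin}$ be the orthogonal projections on $\mathbb R^{n\times n}$ that average over rows, columns and bins. Let $P,P'$ be any two of them, possibly equal. Let $\phi$ be a fixed array bounded by $1/\tau$. We claim that

$$
\big\|P\operatorname{diag}\big((1-B/q)\circ\phi\big)P'\big\|_{\rm op}\le\eta \tag{19}
$$

with probability at least $1-n^{-3}$.

Indeed, the operator is the sum over $z$ of the independent centered matrices $(1-B_z/q)\phi_z(P\mathbf 1_z)(P'\mathbf 1_z)^\top$. Every row, column and bin has at least $m=\min(n,\lambda^2n^2\bar h^{2d})$ cells, so $|P\mathbf 1_z|^2\le1/m$. Also $\sum_z(P\mathbf 1_z)(P\mathbf 1_z)^\top=P$. Thus (7) applies with $\Lambda=1/(\tau qm)$ and $v=1/(\tau^2qm)$. Large $C_1$ and $C_0$ make $qm/\log n$ large enough to give (19).

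We assume that $\Omega$ is regular. We also assume (19) whenever $\phi$ is the indicator of a group times one component of the unit or time weights. All these events hold together with probability at least $1-1/n$. The rest of the proof is deterministic.

### B.2 The fitted link

Fix a group $\Gamma$, and let $w_0$ be the latent position of one of its cells. By (9), all its latent positions lie in a cube $I_\Gamma$ that is a union of bins and has side in $[s,Cs]$. For small $s$, every cell of $\Omega$ in $I_\Gamma$ belongs to $\mathcal N_\Gamma$. For $z\in\mathcal N_\Gamma$, both $\chi_z$ and $\hat\chi_z$ are within $C\sqrt s$ of $o_\Gamma$, and $|w_z-w_0|\le C\sqrt s$.

The map $\zeta$ in (10) is holomorphic, has derivative equal to the identity at $w_0$, and has bounded second derivatives. By the inverse function theorem, it has a holomorphic local inverse on a ball of radius $c$. Put

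$$
H(x)=f\big(\zeta^{-1}(D(x-\chi(w_0)))\big).
$$

Then $f=H\circ\chi$ within distance $c$ of $w_0$. For large $K$ and small $s$, we have $|H|\le1$ on the complex polydisc of radius $1/K$ about $o_\Gamma$. By Cauchy's estimates, the degree-$L$ Taylor polynomial of $H$ belongs to $\mathcal Q_\Gamma$. It is within $C2^{-L}$ of $H$ on the polydisc of radius $1/(4K)$.

Every $Q\in\mathcal Q_\Gamma$ is bounded by $4^r$ on the polydisc of radius $1/(2K)$. Its first two derivatives are therefore bounded by $C$ on the polydisc of radius $1/(4K)$.

Put $g_\Gamma=Q_\Gamma\circ\chi-f$ and $\Delta^2=\bar e+4^{-L}$. Comparing $Q_\Gamma$ with the Taylor polynomial of $H$, and using regularity, gives

$$
\sum_{z\in\mathcal N_\Gamma}g_\Gamma(w_z)^2\le C\sum_{z\in\Omega}(\delta_z^2+4^{-L})\le Cqn^2\Delta^2.
$$

The function $g_\Gamma$ is holomorphic and bounded by $C$ on a polydisc of radius $c$ about $w_0$. For small $s$, it is within $C2^{-L}$ on $I_\Gamma$ of its own degree-$L$ Taylor polynomial $T_\Gamma$. Each bin $J$ contains at least $cqn^2\bar h^{2d}$ cells of $\Omega$, so

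$$
\sum_{J\subset I_\Gamma}\bar h^{2d}\inf_JT_\Gamma^2\le C\Delta^2. \tag{20}
$$

We next show that $T_\Gamma$ is nearly constant on bins. The $L^2$ Markov inequality [26] states that $\|T'\|_{L^2[0,1]}\le CL^2\|T\|_{L^2[0,1]}$ for polynomials $T$ of degree at most $L$. Define

$$
O(w)=\sum_{|\nu|\ge1}|\partial^\nu T_\Gamma(w)|\,\bar h^{|\nu|}/\nu!.
$$

Applying the Markov inequality repeatedly in each variable gives

$$
\|O\|_{L^2(I_\Gamma)}\le\big(\exp(CL^2\bar h/s)-1\big)\|T_\Gamma\|_{L^2(I_\Gamma)}\le\tfrac\eta4\|T_\Gamma\|_{L^2(I_\Gamma)},
$$

provided that $L$ is a small enough multiple of $h^{-1/2}$.

Let $\operatorname{osc}_J$ denote the supremum minus the infimum over $J$. For $w\in J$, Taylor's formula gives $\operatorname{osc}_JT_\Gamma\le2O(w)$ and $|T_\Gamma(w)|\le\inf_J|T_\Gamma|+O(w)$. The second inequality and (20) imply $\|T_\Gamma\|_{L^2(I_\Gamma)}\le C\Delta$. Consequently,

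$$
\sum_{J\subset I_\Gamma}\bar h^{2d}(\operatorname{osc}_JT_\Gamma)^2\le C\eta^2\Delta^2,\qquad
\sum_{J\subset I_\Gamma}\bar h^{2d}\sup_JT_\Gamma^2\le C\Delta^2. \tag{21}
$$

### B.3 Contraction

Let $z=(i,t)\in\Gamma$ lie in the bin $J$, whose center is $w_J$. Both $\chi_z$ and $\hat\chi_z$ are within $Cs$ of $o_\Gamma$. Hence

$$
E_z=\nabla_xQ_\Gamma(o_\Gamma)^\top(\hat x_i-x_i)+\nabla_yQ_\Gamma(o_\Gamma)^\top(\hat y_t-y_t)+T_\Gamma(w_J)+\xi_z, \tag{22}
$$

where $|\xi_z|\le Cs\delta_z+\operatorname{osc}_JT_\Gamma+C2^{-L}$.

The first three terms extend to arrays that are constant on rows, columns and bins, respectively. We set the third to zero outside $I_\Gamma$. By the definition of $\bar e$ and by (21), each array has root mean square at most $C\Delta$.

By (4), the new error in $x_i$ before clipping and projection is $n^{-1}\sum_t(1-B_{i,t}/q)E_{i,t}b_t$. Apply (19) to each group, each component of the weights, and each of the three arrays. Their total contribution has root mean square over $i$ at most $C_s\eta\Delta$.

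For the remainder, use Cauchy–Schwarz in each row, where $n^{-1}\sum_t(1+B_{i,t}/q)\le3$. By regularity and (21), the mean square of its contribution is at most

$$
C\operatorname{avg}_z(1+B_z/q)\xi_z^2\le Cs^2\bar e+C_s\eta^2\Delta^2+C4^{-L}.
$$

Columns are handled in the same way. Choosing $s$ and then $\eta$ small gives

$$
\bar e'\le(Cs^2+C_s\eta^2)\bar e+C_s4^{-L}\le\tfrac14\bar e+C_s4^{-L}.
$$

After $L$ rounds, $\Delta\le C_s2^{-L}$. We have $\delta_z^2\le2n\bar e$, and (21) gives $\sup_{I_\Gamma}|T_\Gamma|\le C\bar h^{-d}\Delta\le Cn\Delta$. By (22), the final fit has maximum error at most $C_sn2^{-L}$. Since $L\asymp h^{-1/2}\ge n^{1/(4d)}$, the prefactor can be absorbed into the exponent. ∎

## Appendix C: Proof of Thm. 3.3

Fix factors satisfying Assumption 4 with $2\lambda$. They still satisfy it with $\lambda$ after a permutation, or after one factor is moved.

For any unit vector $a$, the cube $[1/2,1]^d$ contains a point with $|\langle a,v\rangle|\ge1/4$. It therefore contains a cube of constant side on which $|\langle a,v\rangle|\ge1/8$. Thus, for all $a$,

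$$
\frac1n\sum_{t:\,v_t\in[1/2,1]^d}\langle a,v_t\rangle^2\ge c|a|^2, \tag{23}
$$

and likewise for the unit factors. For small $c_0$ and $\kappa$, the link $f_0=c_0\langle u,v\rangle$ has $\|f_0\|_\beta\le1/2$ and satisfies Assumption 3 with $2\kappa$.

Let $\varphi$ be a smooth bump supported in the interior of the unit cube, in the dimension required, and equal to one on the concentric cube of side $1/2$.

**Proof of part (a).** Partition $[0,1]^{2d}$ into cubes $J$ of side $s\in[c_1h/2,c_1h]$. Let $\varphi_J$ be the bump rescaled to $J$. With independent random signs $\xi_J$, put

$$
f=f_0+cs^\beta\sum_J\xi_J\varphi_J.
$$

Then $\|f\|_\beta\le1$. The perturbation has gradient $O(s^{\beta-1})=o(1)$, so Assumption 3 holds.

Choose $c_1$ small, and then the constant in $p\le c/\log n$ small. Assumption 4 now shows that each $J$ contains a cell with $\varphi_J=1$. It also shows that $J$ is entirely unobserved with probability at least $\exp(-2pn^2s^{2d}/\lambda^2)\ge n^{-1/2}$.

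These events are independent, and there are at least $n$ cubes. So some cube is unobserved with probability $1-o(1)$. The sign of the first such cube is uniform given the data and the factors. The error is therefore at least $cs^\beta$ with probability at least $1/2-o(1)$. The same bound holds for some fixed choice of the signs.

Finally, the link $f_0$ with constant noise $\sigma/2$ gives the same data as the link $f_0+\sigma/2$ with no noise. Under one of them, the error is at least $\sigma/4$ with probability at least $1/2$. Take the larger of the two bounds.

**Proof of part (b).** Use $f_0$ and permute the unit factors uniformly at random. Each row is unobserved with probability at least $n^{-0.6}$, so at least two rows are unobserved with probability $1-o(1)$. By Assumption 4, the factors of the first two are at distance at least $c$ with probability at least $0.9$.

Exchanging these two factors preserves the data and changes some entry by at least $\kappa c$. The error is thus at least $\kappa c/2$ with probability at least $0.45-o(1)$. The same holds for some fixed permutation.

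**Proof of part (c).** Put $s=(\lambda/(4np))^{1/d}$ and $\delta=s^{2+d/2}$. With superscripts denoting components, define

$$
\psi(u)=\big((u^{(1)}-\delta)_+^2,u^{(2)},\dots,u^{(d)}\big),\qquad
f(u,v)=c_0\big\{\langle\psi(u),v\rangle+u^{(1)}s^2\varphi(v/s)\big\}.
$$

For small $c_0$ we have $\|f\|_\beta\le1$ with $\beta=2$.

Let $\rho$ be the root mean square difference between the rows at $u$ and $u'$. The bump vanishes on $[1/2,1]^d$, so (23) gives $\rho\ge c|\psi(u)-\psi(u')|$. By Assumption 4, the vector $(s^2\varphi(v_t/s))_t$ has root mean square at least $c\delta$. Writing $y=|u^{(1)}-u'^{(1)}|$, the triangle inequality then also gives $\rho\ge c\delta y$.

If $y\le2\delta$, the second bound is at least $cy^2$. If $y>2\delta$, the first components of $\psi(u)$ and $\psi(u')$ differ by at least $y^2/4$. Hence $\rho\ge c|u-u'|^2$, which is separation of the units with $\alpha=4$.

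The map $\psi$ is Lipschitz and its image contains $[0,1/2]^d$. The argument for (23) therefore gives $\operatorname{avg}_i\langle\psi(u_i),a\rangle^2\ge c|a|^2$. The bump term is $O(s)$-Lipschitz in $v$, and $s\to0$. So the times are separated with $\alpha=2$, and hence with $\alpha=4$.

Now compare $u_1=0$ with $u_1=(\delta,0,\dots,0)$. The two matrices differ only in row 1, and there in at most $ns^d/\lambda=1/(4p)$ entries. None of these entries is observed with probability at least $3/4$. Their largest difference is at least $c_0\delta s^2\ge c(np)^{-4/d-1/2}$. Under one of the two models, the error is at least half this amount with probability at least $3/8$. ∎

## Appendix D: Separation exponents below four

Suppose that $\beta\ge2$ and that Assumption 3 holds with some $\alpha<4$. Fix $u$ and a unit vector $a$. Let $\rho$ be the root mean square over $t$ of $a^\top\nabla_uf(u,v_t)$.

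For small $s$, the cube contains a segment of length $s$ and direction $a$ within distance $Cs$ of $u$. Apply separation and Taylor's theorem to its endpoints. This gives $\kappa s^{\alpha/2}\le s\rho+Cs^2$. Since $\alpha/2<2$, a small constant $s$ yields $\rho\ge c$, uniformly in $u$ and $a$.

Taylor's theorem now gives separation with exponent two whenever $|u-u'|$ is below a small constant. For the remaining pairs it follows from the original condition. The argument for the times is the same. ∎

## References

[1] R. Dwivedi, C. Chin, S. Tomkins, P. Klasnja, S. Murphy and D. Shah. Doubly robust nearest neighbors in factor models. arXiv:2211.14297.

[2] E. Candès and B. Recht. Exact matrix completion via convex optimization. *Found. Comput. Math.*, 2009.

[3] R. Keshavan, A. Montanari and S. Oh. Matrix completion from a few entries. *IEEE Trans. Inform. Theory*, 2010.

[4] Y. Li, D. Shah, D. Song and C. L. Yu. Nearest neighbors for matrix estimation interpreted as blind regression for latent variable model. *IEEE Trans. Inform. Theory*, 2020.

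[5] T. Sadhukhan, M. Paul and R. Dwivedi. Two-sided nearest neighbors: An adaptive and minimax optimal procedure for matrix completion. arXiv:2411.12965.

[6] C. Borgs, J. Chayes, D. Shah and C. L. Yu. Iterative collaborative filtering for sparse matrix estimation. *Oper. Res.*, 2022.

[7] S. Chatterjee. Matrix estimation by universal singular value thresholding. *Ann. Statist.*, 2015.

[8] J. Xu. Rates of convergence of spectral methods for graphon estimation. arXiv:1709.03183.

[9] C. Gao, Y. Lu and H. H. Zhou. Rate-optimal graphon estimation. *Ann. Statist.*, 2015.

[10] Y. Feng. Optimal estimation of large-dimensional nonlinear factor models. arXiv:2311.07243.

[11] B. Deaner, C.-W. Hsiang and A. Zeleneev. Simple specification-free causal inference in large panels. arXiv:2503.20769.

[12] R. Ganti, L. Balzano and R. Willett. Matrix completion under monotonic single index models. *NeurIPS*, 2015.

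[13] G. Ongie, R. Willett, R. Nowak and L. Balzano. Algebraic variety models for high-rank matrix completion. *ICML*, 2017.

[14] S. Bonhomme, T. Lamadon and E. Manresa. Discretizing unobserved heterogeneity. *Econometrica*, 2022.

[15] P. Rubin-Delanchy. Manifold structure in graph embeddings. *NeurIPS*, 2020.

[16] H. Freeman and D. Kristensen. Inference on linear regressions with two-way unobserved heterogeneity, arXiv:2605.06491; Identification and estimation in panel data models with nonparametric two-way fixed effects, arXiv:2608.27155.

[17] J. Robins, A. Rotnitzky and L. P. Zhao. Estimation of regression coefficients when some regressors are not always observed. *J. Amer. Statist. Assoc.*, 1994.

[18] D. Gross. Recovering low-rank matrices from few coefficients in any basis. *IEEE Trans. Inform. Theory*, 2011.

[19] P. Jain and P. Netrapalli. Fast exact matrix completion with finite samples. *COLT*, 2015.

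[20] B. Bauer, L. Devroye, M. Kohler, A. Krzyżak and H. Walk. Nonparametric estimation of a function from noiseless observations at random points. *J. Multivariate Anal.*, 2017.

[21] L.-A. Gottlieb, A. Kontorovich and R. Krauthgamer. Efficient regression in metric spaces via approximate Lipschitz extension. *IEEE Trans. Inform. Theory*, 2017.

[22] H. Wendland. *Scattered Data Approximation*. Cambridge University Press, 2005.

[23] B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Adv. Appl. Probab.*, 1982.

[24] R. Platte, L. N. Trefethen and A. Kuijlaars. Impossibility of fast stable approximation of analytic functions from equispaced samples. *SIAM Rev.*, 2011.

[25] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

[26] E. Hille, G. Szegő and J. D. Tamarkin. On some generalizations of a theorem of A. Markoff. *Duke Math. J.*, 1937.
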